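# PERFECT SIMULATION OF MARKED HAWKES PROCESSES: NON-POISSON IMMIGRANTS AND AN INTEGRAL TEST AT CRITICALITY

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm for perfect simulation, on a bounded interval, of linear Hawkes processes with unpredictable marks. It covers every subcritical fertility rate, and every critical one that passes an explicit integral test. In the critical case the stationary process has infinite intensity. The immigrants need not be Poisson: it suffices that they can be generated backwards in time with a known bound on their conditional mean counts, as holds for stationary renewal processes. If the fertility rate is a productivity times an almost decreasing delay density, and the immigrant process is stationary and nonempty, the test is also necessary for local finiteness. This proves a threshold for the critical ETAS model that Sornette obtained heuristically. The running time is almost surely finite; no bound on its mean is claimed.

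*Keywords:* Bernoulli factory; critical branching; ETAS model; heavy tail; marked Hawkes process; perfect simulation; renewal immigration

2020 Mathematics Subject Classification: Primary 60G55; Secondary 60J80, 68U20

## 1. Introduction

Marked Hawkes processes describe events that trigger further events. A leading example is the epidemic-type aftershock sequence (ETAS) model of seismology [14]. We use the cluster construction of Hawkes and Oakes [9], with a general process of cluster centres.

**Definition 1.** (*Hawkes process with unpredictable marks and general immigrants.*)

- (a) The *immigrants* form a locally finite point process $I$ on $\mathbb R$.
- (b) Every event receives an independent mark with distribution $Q$.
- (c) An event at time $t$ with mark $z$ has children at the points of a Poisson process on $(t,\infty)$ with intensity $\gamma(\cdot-t,z)$. The children reproduce independently by the same rule. An immigrant and all its descendants form a *cluster*.
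- (d) Relative to their immigrants, the clusters are i.i.d. and independent of $I$, and of any auxiliary variables used to generate $I$. Their union is $X$.

Let $Z\sim Q$, $\nu=\int_0^\infty\gamma(t,Z)\,dt$ and $\bar\nu=\mathrm E\nu$. The process is *subcritical* if $\bar\nu<1$ and *critical* if $\bar\nu=1$. We want to sample $X$ exactly on a window $(0,T]$, although arbitrarily old immigrants can have descendants there.

Møller and Rasmussen [13], building on Brix and Kendall [4], did this for Poisson immigrants, $\bar\nu<1$ and light-tailed delays. Their Theorem 1 identifies the distribution function of the cluster length as the fixed point of a contraction with constant $\bar\nu$. They listed heavy tails and non-Poisson immigrants among the open problems. Chen [5] and Chen and Wang [6] obtained finite expected running time by exponential tilting, again for light tails. Brémaud [3] treated centres that lie on a grid or are obtained by thinning a Poisson process, such as renewal processes with bounded failure rate. Petrillo [15, Section S6.1] removed the tail condition by growing each cluster from a distinguished event in the window. His method uses Poisson immigrants and the finiteness of the intensity of $X$. All these algorithms for Hawkes processes assume $\bar\nu<1$.

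Subcriticality is not necessary for $X$ to be locally finite. Sornette [16] considered $\bar\nu=1$ with Poisson immigrants, a productivity tail of order $z^{-\alpha}$, and a delay density of order $t^{-1-\theta}$. He obtained local finiteness for $1<\alpha<2$ and $\theta>\alpha$ from the mean cluster length. By a scaling argument, which he labels heuristic, he proposed the threshold $\theta>\alpha-1$ for $1<\alpha<2$, leaving the boundary open.

Our main result is Theorem 4. It gives perfect simulation when $\bar\nu<1$, and when $\bar\nu=1$ and the integral test (A1) below holds. The immigrants need only satisfy the backward sampling assumption (A3). Under the product and monotonicity assumption (A2), and for stationary nonempty immigrants, $X$ is not locally finite when (A1) fails. In that class, therefore, no algorithm can cover more fertility rates. No regular variation is assumed, and Sornette's threshold follows as a special case.

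The main tool is an explicit upper bound on the probability that a cluster visits a distant window. First moments cannot provide an integrable bound at criticality. We use a barrier argument instead, in the spirit of those used for hitting probabilities of superprocesses [11].

Section 2 sets out the assumptions and examples. Section 3 gives the algorithm, supposing that a certain tail bound is available. Section 4 studies the hitting probability, and Section 5 combines the results. Section 6 discusses what remains open.

## 2. Preliminaries and examples

### 2.1. Notation

Throughout, $0<\bar\nu\le1$. Put $h(t)=\mathrm E\gamma(t,Z)/\bar\nu$. Let $R,R_1,R_2,\dots$ be i.i.d. with density $h$, and let $S_n=R_1+\dots+R_n$. Define

$$\bar H(x)=\mathrm P(R>x),\qquad m(x)=\int_0^x\bar H(s)\,ds,\qquad \eta(x)=\frac{m(x)}x=\mathrm E\min\{R/x,1\},$$

$$h_T(x)=\mathrm P(x<R\le x+T),\qquad d_T(x)=\sup_{y\ge x}h_T(y).$$

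Both $\eta$ and $d_T$ are nonincreasing.

Let $C$ be the set of event times in a cluster whose immigrant is at $0$. By induction over generations,

$$\mathrm E\,\#(C\cap B)=\sum_{n\ge0}\bar\nu^n\,\mathrm P(S_n\in B).\tag{1}$$

This is finite for bounded $B$, because $\mathrm P(S_n\le x)\le e^x(\mathrm Ee^{-R})^n$.

The productivity $\nu$ enters through the functions

$$\Phi(s)=1-\mathrm Ee^{-s\nu},\qquad \psi(s)=s-\Phi(s),\qquad g(s)=\frac{\psi(s)}s=1-\mathrm E\int_0^\nu e^{-sy}\,dy,$$

with $g(0)=1-\bar\nu$. All three are nonnegative, continuous and strictly increasing on $[0,\infty)$. The functions $\Phi$ and $g$ are concave. The function $\psi$ is convex and vanishes at $0$, so it is superadditive. For $c\ge1$,

$$\Phi(cs)\le c\Phi(s),\qquad g(cs)\le cg(s),\qquad \psi(cs)\ge c\psi(s).\tag{2}$$

We truncate inverses at $1$:

$$\psi^{-1}(u)=\inf\{s\in[0,1]:\psi(s)\ge u\},\qquad g^{-1}(u)=\inf\{s\in[0,1]:g(s)\ge u\},$$

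where $\inf\emptyset=1$. By (2), $\psi^{-1}(cu)\le c\psi^{-1}(u)$ for $c\ge1$.

### 2.2. Three assumptions

Each result below states which of the following assumptions it needs.

**(A1)** (*Integral test.*)

$$\int_0^\infty\psi^{-1}(d_1(x))\,dx<\infty\qquad\text{and}\qquad\int_0^\infty g^{-1}(\eta(x))\,dx<\infty.$$

**(A2)** (*Product form with almost decreasing delays.*) We have $\gamma(t,z)=\nu(z)h(t)$, and $d_\ell\le c_0h_\ell$ on $[0,\infty)$ for some $\ell>0$ and $c_0\ge1$.

The condition on $h$ holds if $h$ is nonincreasing. It also holds, with $\ell$ large, if $h$ has bounded support or is comparable at infinity to a positive nonincreasing function.

**(A3)** (*Backward sampling of immigrants.*) There are random elements $\Xi_y$, $y>0$, such that $\Xi_y$ determines $I\cap(-y,T]$ and every $\Xi_{y'}$ with $y'\le y$, and the following hold.

- (a) We can sample $\Xi_y$. For $y'>y$, we can draw independent samples from the conditional law of $\Xi_{y'}$ given $\Xi_y$.
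- (b) For a known $\beta<\infty$ and all $y'\ge y$,
$$\mathrm E\big[\#(I\cap(-y'-T,-y'])\mid\Xi_y\big]\le\beta\quad\text{almost surely.}$$

As usual, simulation also presupposes exact real arithmetic and samplers for the marks and for the children of an event.

The constants in (A1) are immaterial, in the following sense.

**Lemma 1.** *Finiteness of $\int_0^\infty\psi^{-1}(d_T(x))\,dx$ does not depend on $T\in(0,\infty)$. When this integral is finite, finiteness of $\int_0^\infty g^{-1}(c\eta(x))\,dx$ does not depend on $c>0$.*

*Proof.* The first claim follows from $d_T\le\lceil T/T'\rceil d_{T'}$.

For the second, put $a=\psi^{-1}(d_1)$, which is nonincreasing and integrable. If $a(x)<1$, then $d_1(y)\le\psi(a(y))\le a(y)g(a(x))$ for $y\ge x$. Hence, for large $x$,

$$\bar H(x)\le\sum_{j\ge0}d_1(x+j)\le g(a(x))\int_{x-1}^\infty a(y)\,dy.$$

Let $c'>c$ and $\lambda=2c'/c$. Since $m(\lambda x)\le m(x)+\lambda x\bar H(x)$, for large $x$ we have

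$$c'\eta(\lambda x)\le\tfrac12c\eta(x)+c'\bar H(x)\le\max\{c\eta(x),g(a(x))\}.$$

Thus $g^{-1}(c'\eta(\lambda x))\le g^{-1}(c\eta(x))+a(x)$, and finiteness for $c$ implies finiteness for $c'$. The converse holds by monotonicity. ∎

### 2.3. Examples

**Example 1.** (*Critical ETAS model.*) Let $\gamma(t,z)=\nu(z)h(t)$ and $\bar\nu=1$, and suppose that

$$\mathrm P(\nu>y)\asymp y^{-\alpha},\qquad h(t)\asymp t^{-1-\theta}$$

at infinity, where $\alpha>1$ and $\theta>0$. Here $\asymp$ means that the ratio is bounded above and below by positive constants. Assumption (A2) holds. We evaluate (A1) in Example 3.

**Example 2.** (*Immigrants.*) A Poisson process with intensity function at most $\mu$ satisfies (A3) with $\beta=\mu T$. So does a Cox process whose directing intensity is at most $\mu$ and can be sampled backwards, for instance a stationary finite-state Markov chain.

Next let $I$ be a stationary renewal process whose spacing $D>0$ has finite mean. Hawkes processes with renewal immigrants were introduced in [17]. Let $\Xi_y$ consist of $I\cap(-y,T]$ and the last point at or before $-y$. Given $\Xi_y$, the earlier points form an ordinary renewal process running backwards from that point. An interval of length $T$ then contains on average at most

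$$\sum_{n\ge0}\mathrm P(D_1+\dots+D_n\le T)\le\frac{e^T}{1-\mathrm Ee^{-D}}$$

points, where the $D_i$ are independent copies of $D$. So (A3) holds whenever we can sample $D$ and the equilibrium density $\mathrm P(D>x)/\mathrm ED$. The law of $D$ need not have a density.

## 3. Perfect simulation

Fix $T\in(0,\infty)$ and define

$$p(x)=\mathrm P\big(C\cap(x,x+T]\ne\emptyset\big),\qquad p_i=\sup_{iT\le x<(i+1)T}p(x),\qquad x_k=3^kT.$$

Thus $p(x)$ is the probability that the cluster of an immigrant at $-x$ has an event in $(0,T]$. In this section we assume (A3), and we suppose that we have numbers $\varepsilon_k$ with

$$\sum_{i\ge3^k}p_i\le\varepsilon_k,\qquad \varepsilon_k\to0.\tag{3}$$

They are constructed in Section 5.

Choose $k_1<k_2<\cdots$ with $\beta\varepsilon_{k_j}\le2^{-j-1}$, and put $y_j=x_{k_j}$. Divide $(-\infty,T]$ into the blocks

$$B_0=(-y_1,T],\qquad B_j=(-y_{j+1},-y_j],\quad j\ge1.$$

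A block is *active* if the cluster of one of its immigrants has an event in $(0,T]$. Summing (A3)(b) over the intervals $(-(i+1)T,-iT]$ gives

$$\mathrm P\big(\text{some }B_l\text{ with }l\ge j\text{ is active}\mid\Xi_{y_n}\big)\le\beta\sum_{i\ge3^{k_j}}p_i\le2^{-j-1},\qquad 1\le n\le j.\tag{4}$$

Given $\Xi_{y_n}$, an *$(n,j)$-trial* samples $\Xi_{y_{j+1}}$ from its conditional law, and then generates up to time $T$ the clusters of the immigrants in $B_n,\dots,B_j$. It *succeeds* if $B_j$ is the only active block among these. By (1), a trial takes finite time almost surely. By (4), its success probability $\pi_{n,j}$ is at most $2^{-j-1}$.

We cannot compute $\pi_{n,j}$, so we use a Bernoulli factory [12] in the following form.

*Huber's theorem* [10]. Let $c>1$ and $\epsilon\in(0,1)$ be known. There is an algorithm that reads i.i.d. Bernoulli variables with unknown mean $\pi\in[0,(1-\epsilon)/c]$ and returns a Bernoulli variable with mean $c\pi$. On average it reads at most $9.5c/\epsilon$ variables.

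**Algorithm 1.**

1. Sample $\Xi_{y_1}$, and generate up to time $T$ the clusters of the immigrants in $B_0$. Set $n=1$.
2. Draw $J$ with $\mathrm P(J=j)=2^{-j}$, $j\ge1$. If $J<n$, go to step 5.
3. Apply the factory, with $c=2^J$ and $\epsilon=\frac12$, to the success indicators of independent $(n,J)$-trials. Discard these trials. If the factory returns $0$, go to step 5.
4. Run new $(n,J)$-trials until one succeeds, and keep that one. Set $n=J+1$ and return to step 2.
5. Return the marked events in $(0,T]$ from step 1 and from the kept trials.

**Proposition 1.** *Under (A3) and (3), Algorithm 1 terminates almost surely, and its output has the law of $X$ restricted to $(0,T]$.*

*Proof.* Consider a round that starts at step 2 with index $n$ and current state $\Xi_{y_n}$. Let $j\ge n$, and let $E$ be a measurable set of trial outcomes. The probability that the round keeps an $(n,j)$-trial with outcome in $E$ is

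$$2^{-j}\cdot2^j\pi_{n,j}\cdot\mathrm P(E\mid\text{success})=\mathrm P(E\cap\text{success}),\tag{5}$$

where both sides are $0$ if $\pi_{n,j}=0$. With the remaining probability $1-\sum_{j\ge n}\pi_{n,j}$, the algorithm stops.

Now reveal the true process block by block: at stage $j$, reveal $\Xi_{y_{j+1}}$ and the clusters from $B_j$. The successive indices $j\ge1$ of active blocks are stopping times. Given everything revealed up to stage $n-1$, the law of the remaining blocks depends only on $\Xi_{y_n}$. The right side of (5) is therefore the conditional probability that the next active block is $B_j$ and that the data for $B_n,\dots,B_j$ lie in $E$. The remaining probability is that of no further active block. By induction over the rounds, the algorithm generates the true process up to its last active block. The later blocks contribute nothing to the window.

By (4), each round leads to another with probability at most $\frac14$. Step 3 ends almost surely, and step 4 is entered only if $\pi_{n,J}>0$. Hence the algorithm terminates. ∎

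**Remark 1.** Deciding whether one more exceptional event will occur, and then sampling up to it, is the idea behind [2] and [1]. Proposing a geometric index and accepting it through a Bernoulli factory was used for Markov chains in [7]. The difficulty specific to our problem is to prove (3) when $\bar\nu=1$.

## 4. The probability that a cluster visits a window

### 4.1. An integral equation and a convergence result

In this subsection only, $T=\infty$ is allowed. Note that $p=1$ on $[-T,0)$ and $p=0$ on $(-\infty,-T)$. Let $\mathcal C$ be the class of Borel functions $f:[0,\infty)\to[0,1]$, each extended to the negative half-line by these same values. Define

$$\varphi(f)(x)=1-\mathrm E\exp\Big(-\int_0^\infty\gamma(s,Z)f(x-s)\,ds\Big),\qquad x\ge0.$$

The operator $\varphi$ is monotone, and $\varphi(f)(x)$ depends only on the values of $f$ up to $x$. We write $\|\cdot\|$ for the supremum norm on $[0,\infty)$, and a superscript $[n]$ for the $n$th iterate.

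**Theorem 1.** *Let $0<\bar\nu\le1$ and $0<T\le\infty$. Then $p=\varphi(p)$, and for $f,f'\in\mathcal C$,*

$$\|\varphi(f)-\varphi(f')\|\le\Phi(\|f-f'\|),\qquad \|\varphi^{[n]}(f)-p\|\le\Phi^{[n]}(1)\to0.\tag{6}$$

*In particular, $p$ is the only fixed point. Moreover, $f\ge\varphi(f)$ implies $f\ge p$, and $f\le\varphi(f)$ implies $f\le p$.*

*Proof.* Let $x\ge0$ and condition on the mark $Z$ of the immigrant. The children whose own families visit $(x,x+T]$ form a Poisson process with intensity $\gamma(s,Z)p(x-s)$. Its void probability gives $p=\varphi(p)$.

The exponents in $\varphi(f)(x)$ and $\varphi(f')(x)$ differ by at most $\nu\|f-f'\|$. Since $|e^{-u}-e^{-u'}|\le1-e^{-|u-u'|}$ for $u,u'\ge0$, the first inequality follows, and iteration gives the second. As $\Phi$ is continuous and $\Phi(s)<s$ for $s>0$, we have $\Phi^{[n]}(1)\downarrow0$. Finally, $f\ge\varphi(f)$ gives $f\ge\varphi^{[n]}(f)$ for every $n$, and similarly for the reverse inequality. ∎

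**Remark 2.** For $T=\infty$, $1-p$ is the distribution function of the cluster length. Since $\Phi(s)\le\bar\nu s$, (6) contains the contraction inequality of [13, Theorem 1] and remains effective at $\bar\nu=1$. For finite $T$ and product-form $\gamma$, the equation $p=\varphi(p)$ appears in [16]. Uniform convergence says nothing about the integrability of $p$, which is our next concern.

### 4.2. An explicit upper bound

Let $b:(0,\infty)\to[0,\infty)$ be any nonincreasing function such that

$$b(x)\ge\psi^{-1}(d_T(x))+g^{-1}(6\eta(x)).\tag{7}$$

By Lemma 1, an integrable choice exists exactly when (A1) holds. Set $M_0=1$, $N_0=2$, and

$$M_{k+1}=\min\Big\{M_k,\ \frac{M_k}6+N_kb(x_k)\Big\},\qquad N_{k+1}=N_k+2\cdot3^kM_k.\tag{8}$$

**Theorem 2.** *For any fertility rate with $0<\bar\nu\le1$ and any $T\in(0,\infty)$,*

$$p(x)\le M_k\qquad\text{for all }x\ge x_k,\ k\ge0.\tag{9}$$

*If $b$ is integrable, then $N_\infty=\lim_kN_k$ is finite and*

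$$N_\infty\le\bar N_k:=(N_k+4\cdot3^kM_k)\exp\Big(\frac{18}T\int_{x_k/3}^\infty b(x)\,dx\Big),\qquad \bar N_k-N_k\to0.\tag{10}$$

*In particular, (A1) implies $\int_{\mathbb R}p\le TN_\infty<\infty$ for such a choice of $b$.*

*Proof.* We prove (9) by induction, the case $k=0$ being trivial. Suppose it holds for $0,\dots,k$, and write

$$x=x_k,\qquad M=M_k,\qquad A=M/6+N_kb(x).$$

It suffices to show that $p\le A$ on $[3x,\infty)$, and we may assume $A<1$.

Put $a=\psi^{-1}(d_T(x))$ and $a'=g^{-1}(6\eta(x))$. Both are less than $1$, so $\psi(a)\ge d_T(x)$ and $g(a')\ge6\eta(x)$. Also $A\ge N_ka+M/6+a'$. Superadditivity and (2) give

$$\psi(A)\ge N_k\psi(a)+\frac M6g(a')\ge N_kd_T(x)+M\eta(x).\tag{11}$$

The intervals $[iT,(i+1)T)$ with $-1\le i<3^k$ cover $[-T,x)$. By the induction hypothesis, the sum of the corresponding $p_i$ is at most $2+\sum_{j<k}2\cdot3^jM_j=N_k$. Hence, for $y>2x$,

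$$\int_{-\infty}^xp(z)h(y-z)\,dz\le\sum_{i=-1}^{3^k-1}p_i\,h_T\big(y-(i+1)T\big)\le N_kd_T(x).\tag{12}$$

Define the barrier

$$w(y)=A+M\min\{1,(3-y/x)^+\}.$$

It equals $A+M$ up to $2x$ and $A$ from $3x$ onwards, and

$$w(y-s)\le w(y)+M\min\{s/x,1\},\qquad s\ge0.$$

Let $f=p$ on $[0,2x]$ and $f=\min\{w,1\}$ on $(2x,\infty)$. Since $p\le M$ on $[x,2x]$, we have $f\le w$ on $[x,\infty)$.

We claim that $\varphi(f)\le f$. On $[0,2x]$ we have $\varphi(f)=\varphi(p)=f$. For $y>2x$, splitting the integral at $s=y-x$ gives

$$\int_0^\infty\gamma(s,Z)f(y-s)\,ds\le\nu w(y)+\Delta,$$

where

$$\Delta=\int_{y-x}^\infty\gamma(s,Z)p(y-s)\,ds+M\int_0^\infty\gamma(s,Z)\min\{s/x,1\}\,ds.$$

By $\mathrm E\gamma(s,Z)\le h(s)$, (12) and (11), we have $\mathrm E\Delta\le\psi(A)\le\psi(w(y))$. Since $1-e^{-u-u'}\le1-e^{-u}+u'$ for $u,u'\ge0$, it follows that

$$\varphi(f)(y)\le\Phi(w(y))+\psi(w(y))=w(y).$$

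Also $\varphi(f)\le1$, so the claim holds. Theorem 1 gives $p\le f$, and hence $p\le A$ on $[3x,\infty)$. This proves (9).

For (10), put $u_k=3^kM_k$ and $V_k=N_k+4u_k$. By (8), $u_{k+1}\le u_k/2+3^{k+1}N_kb(x_k)$. Therefore

$$V_{k+1}=N_k+2u_k+4u_{k+1}\le V_k\big(1+12\cdot3^kb(x_k)\big)\le V_k\exp\Big(\frac{18}T\int_{x_k/3}^{x_k}b(x)\,dx\Big),$$

where the last step uses the monotonicity of $b$. Thus $N_j\le V_j\le\bar N_k$ for $j\ge k$, so $N_\infty\le\bar N_k<\infty$. Then $u_k=(N_{k+1}-N_k)/2\to0$, which gives $\bar N_k\to N_\infty$. Finally, (9) yields $\int p\le T\sum_ip_i\le TN_\infty$. ∎

### 4.3. Necessity of the integral test

**Theorem 3.** *Let $0<\bar\nu\le1$ and $T\in(0,\infty)$, and assume (A2). Then $p$ is integrable if and only if (A1) holds.*

*Proof.* Sufficiency is part of Theorem 2. For necessity, note that a window of any length is covered by finitely many windows of any other length. So integrability of $p$ does not depend on $T$, and we may take $T=\ell$. Suppose that $K=\int_{\mathbb R}p<\infty$, and note that $K\ge T$.

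Put $v=h*p$, so that $v\le1$ and $\int_{\mathbb R}v=K$. By the product form of $\gamma$,

$$\varphi(f)(x)=\Phi\Big(h_T(x)+\int_0^xh(x-z)f(z)\,dz\Big).$$

In particular, by concavity of $\Phi$,

$$p=\Phi(v)=v-\psi(v)\quad\text{and}\quad v\le p/\Phi(1)\qquad\text{on }[0,\infty).\tag{13}$$

*Step 1: $p$ is almost decreasing.* With $c_1=2c_0K/T\ge2$, we show that

$$p(y)\le c_1p(x),\qquad y\ge x\ge-T.\tag{14}$$

For $0\le s\le T$, covering one window by two gives $p(z)\le p(z-s)+p(z-s+T)$. Averaging over $s$ yields $p(z)\le T^{-1}\int_{z-T}^{z+T}p$.

Fix $\delta>0$ and $x\ge0$. The integral of $h$ over any subinterval of $(x,\infty)$ of length at most $2T$ is at most $2d_T(x)$. Hence, by Fubini's theorem and (A2),

$$\int_{-\infty}^0p(z+\delta)h(x-z)\,dz\le\frac{2K}Td_T(x)\le c_1h_T(x).$$

Define $f\in\mathcal C$ by $f(x)=p(x+\delta)/c_1$ for $x\ge0$. By (13) and (2),

$$f(x)\le\frac1{c_1}\Phi\Big(c_1h_T(x)+c_1\int_0^xh(x-z)f(z)\,dz\Big)\le\varphi(f)(x).$$

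Theorem 1 gives $f\le p$. This is (14) for $x\ge0$, and the case $-T\le x<0$ is trivial.

Consequently $p^*(x)=\sup_{y\ge x}p(y)$ is nonincreasing and integrable on $[0,\infty)$, and tends to $0$. It is strictly positive, because by (1) the cluster passes any given level with positive probability.

*Step 2: the first integral.* For integrable $u\ge0$ on $\mathbb R$, define

$$\mathcal J_u(x)=\int_{-\infty}^xu(z)\bar H(x-z)\,dz=\int_x^\infty(h*u-u)(y)\,dy.\tag{15}$$

The two expressions agree by Fubini's theorem. Take $u=p$, and use (13) and the fact that $p=1$ on $[-T,0)$. For $x\ge0$, this gives

$$\int_x^\infty\psi(v)=\mathcal J_p(x)\ge\int_x^{x+T}\bar H=\int_x^\infty h_T.\tag{16}$$

Let $v^*=p^*/\Phi(1)$, which dominates $v$ on $[0,\infty)$. The function $1/g(v^*)$ is nondecreasing, so its superlevel sets are half-lines. Integrating (16) over the levels gives

$$\int_0^\infty\frac{h_T}{g(v^*)}\le\int_0^\infty\frac{\psi(v^*)}{g(v^*)}=\int_0^\infty v^*.$$

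For $s>0$ and $t\ge0$ we have $\psi(s+t/g(s))\ge t$, and hence $\psi^{-1}(t)\le s+t/g(s)$. Taking $s=v^*(x)$ and $t=h_T(x)$, we obtain

$$\int_0^\infty\psi^{-1}(d_T)\le c_0\int_0^\infty\psi^{-1}(h_T)\le2c_0\int_0^\infty v^*<\infty.$$

By Lemma 1, the first integral in (A1) is finite.

*Step 3: the second integral.* Fix $x>0$ so large that $s=p^*(x)$ satisfies $\sigma:=2c_1s\le1$. Put

$$\xi=\sup\{y:p(y)\ge\sigma\},\qquad \zeta=\bar H(\xi+T).$$

Then $0\le\xi\le x$. By (14), $p\ge2s$ on $[-T,\xi)$. By (13), $v\le\sigma/\Phi(1)$ on $(\xi,\infty)$. Applying (16) at $\xi$ therefore gives

$$T\zeta\le\int_\xi^\infty v\,g(v)\le Kg\big(\sigma/\Phi(1)\big).\tag{17}$$

Let $u=\min\{p,2s\}$. On $[0,\infty)$, $\Phi(h*u)$ is at most $\Phi(v)=p$ and at most $h*u\le2s$. Hence $\Phi(h*u)\le u$ there, and

$$h*u-u\le\psi(h*u)\le\psi(2s)=2s\,g(2s)\qquad\text{on }[0,\infty).$$

Write $r=x+T$. We estimate $\mathcal J_u(x+r)$ from both sides. Since $u=2s$ on $[-T,\xi)$,

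$$\mathcal J_u(\xi)=2s\,m(\xi+T)\ge2s\,m(r)-2sr\zeta.$$

As $x+r-\xi\le2r$, the second expression in (15) gives

$$\mathcal J_u(x+r)\ge2s\,m(r)-2sr\zeta-4sr\,g(2s).$$

For the upper bound, use the first expression in (15). We have $u\le s$ on $[x,x+r]$. For $z\in[-T,x)$ we have $u(z)\le2s$ and $\bar H(x+r-z)\le\bar H(r)\le\zeta$. So

$$\mathcal J_u(x+r)\le s\,m(r)+2sr\zeta.$$

Comparing the two bounds, and then using (17) and (2), we get

$$\eta(x+T)\le4\zeta+4g(2s)\le c_2g(s),\qquad c_2=8+\frac{8c_1K}{T\Phi(1)}.$$

Thus $g^{-1}(\eta(x+T)/c_2)\le p^*(x)$ for all large $x$. The right side is integrable, and by Step 2 and Lemma 1 we may remove the constant $c_2$. ∎

## 5. Completing the algorithm

We can now supply the tail bound assumed in Section 3.

**Lemma 2.** *If (A1) holds and $b$ in (7) is chosen integrable, then (3) holds with $\varepsilon_k=\bar N_k-N_k$. If $\bar\nu<1$, then (3) holds with*

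$$\varepsilon_k=2\sum_{n\ge1}n\bar\nu^n\bar H(x_k/n).$$

*Proof.* By (9), $\sum_{i\ge3^k}p_i\le\sum_{j\ge k}2\cdot3^jM_j=N_\infty-N_k$. The first claim now follows from (10).

For the second, $p_i\le\mathrm E\,\#(C\cap(iT,(i+2)T])$. By (1),

$$\sum_{i\ge3^k}p_i\le2\sum_{n\ge1}\bar\nu^n\mathrm P(S_n>x_k)\le2\sum_{n\ge1}n\bar\nu^n\bar H(x_k/n).$$

This tends to $0$ by dominated convergence. ∎

Any upper bounds on these numbers that tend to $0$ serve equally well. In the critical case it is enough to know one elementary integrable function $b$ satisfying (7), together with its tail integrals. The algorithm never evaluates $p$ or $\varphi$, so it involves no quadrature error.

The next lemma connects $p$ with local finiteness. For Poisson immigrants it is immediate from independent thinning.

**Lemma 3.** *Let $I$ be stationary and almost surely nonempty. If $X$ is locally finite with positive probability, then $\int_{\mathbb R}p<\infty$.*

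*Proof.* Let $\delta>0$ be the probability of local finiteness. For $r>0$, put

$$q_r(t)=\mathrm P\big((t+C)\cap(0,r+T]\ne\emptyset\big),\qquad \Sigma_r=\sum_{t\in I}q_r(t).$$

The clusters are independent given $I$. By the second Borel–Cantelli lemma, infinitely many of them visit $(0,r+T]$ almost surely on $\{\Sigma_r=\infty\}$. So $\mathrm P(\Sigma_r<\infty)\ge\delta$.

Let $E_x$ be the event that $I$ meets $(-x,-x+r]$. Its probability does not depend on $x$, and we choose $r$ so that it is at least $1-\delta/4$. If $t\in(-x,-x+r]$, then $t+(x,x+T]\subset(0,r+T]$, and so $p(x)\le q_r(t)$. Therefore

$$Y:=\int_{\mathbb R}p(x)\mathbf 1(E_x)\,dx\le r\Sigma_r.$$

Choose $y<\infty$ with $\mathrm P(Y\le y)\ge\delta/2$. Then

$$y\ge\mathrm E[Y\mathbf 1(Y\le y)]=\int_{\mathbb R}p(x)\,\mathrm P(E_x\cap\{Y\le y\})\,dx\ge\frac\delta4\int_{\mathbb R}p.\qquad∎$$

**Theorem 4.** *Let $X$ be as in Definition 1, with $0<\bar\nu\le1$, and let $T\in(0,\infty)$.*

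- *(i) Suppose that the immigrants satisfy (A3), and that either $\bar\nu<1$ or (A1) holds. Then Algorithm 1, with the bounds of Lemma 2, terminates almost surely and returns an exact sample of $X$ on $(0,T]$.*
- *(ii) Suppose that (A2) holds, and that $I$ is stationary, almost surely nonempty and of finite intensity. If (A1) holds, then $X$ is almost surely locally finite. If (A1) fails, then $X$ is almost surely not locally finite.*

*Hence, under (A3) and the hypotheses of (ii), the algorithm applies whenever $X$ is locally finite.*

*Proof.* Part (i) follows from Proposition 1 and Lemma 2.

For (ii), let $\mu$ be the intensity of $I$. The mean number of clusters that visit a given interval of length $T$ is $\mu\int p$. Under (A1) this is finite by Theorem 2, and each cluster is locally finite by (1). If (A1) fails, then $\int p=\infty$ by Theorem 3, and Lemma 3 applies. ∎

**Example 3.** (*Critical ETAS model.*) Consider Example 1, with immigrants as in Theorem 4(ii). Since $\bar\nu=1$,

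$$g(s)=\int_0^\infty(1-e^{-sy})\,\mathrm P(\nu>y)\,dy.$$

Also, $\eta(x)$ has order $x^{-\theta}$, $x^{-1}\log x$ or $x^{-1}$, according as $\theta<1$, $\theta=1$ or $\theta>1$.

If $\alpha\ge2$, then $g(s)=O(s\log(1/s))$ as $s\downarrow0$. So $g^{-1}(\eta(x))$ is at least of order $1/(x\log x)$, and (A1) fails.

If $1<\alpha<2$, then $g(s)\asymp s^{\alpha-1}$ and $\psi(s)\asymp s^\alpha$. The integrands in (A1) have orders $x^{-(1+\theta)/\alpha}$ and $\eta(x)^{1/(\alpha-1)}$. Each is integrable exactly when $\theta>\alpha-1$. Thus

$$X\text{ is locally finite}\iff\alpha<2\ \text{ and }\ \theta>\alpha-1.$$

This proves the threshold proposed in [16] and shows that the boundary $\theta=\alpha-1$ is excluded. Under (A3), every locally finite case can be simulated with $b(x)=\min\{2,cx^{-1-\epsilon}\}$ for suitable $c,\epsilon>0$. When $\theta\le1$, the intensity, the mean delay and the mean cluster length are all infinite.

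**Example 4.** (*Both integrals are needed.*) Keep the productivity of Example 3, with $1<\alpha<2$, and let $h(t)\asymp t^{-\alpha}(\log t)^{-\rho}$. The two integrands have orders $x^{-1}(\log x)^{-\rho/\alpha}$ and $x^{-1}(\log x)^{-\rho/(\alpha-1)}$. So $X$ is locally finite exactly when $\rho>\alpha$. For $\alpha-1<\rho\le\alpha$, only the first integral diverges.

Next let $\bar\nu=1$ and $\mathrm ER<\infty$, so that $\eta(x)\asymp1/x$. Since $\int_0^\infty g^{-1}(c/x)\,dx=c\int_0^1ds/g(s)$, the second integral is finite exactly when

$$\int_0^1\frac{s}{\psi(s)}\,ds<\infty.$$

This is the Foster–Williamson condition [8] for a Galton–Watson process with immigration of finite mean to have a stationary law. For the critical unmarked process with exponential $h$, only the second integral diverges.

## 6. Extensions and open problems

Assumption (A2) is used only for necessity, and it cannot simply be omitted there. Suppose that $\bar\nu<1$ and that $h$ puts mass $2^{-j}$ on $[4^j,4^j+1]$ for each $j\ge1$. Then $\int\psi^{-1}(d_1)\ge\int d_1=\infty$, so (A1) fails, although Theorem 4(i) applies. We do not have an exact criterion for critical processes with such irregular delays, or with delay laws that depend on the mark.

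Algorithm 1 is designed for generality rather than speed. For subcritical processes with Poisson immigrants, the methods of [5] and [15] should be preferred where they apply. If $\bar\nu=1$ and the immigrants are stationary with positive intensity, (1) shows that the number of events in the window has infinite mean. No algorithm that lists these events can then have finite expected running time. It would be interesting to find one whose running time has the same tail as the size of its output.

Finally, (A3)(b) asks for a deterministic bound on conditional mean counts. This generally fails for Cox processes with unbounded directing intensity, such as log-Gaussian Cox processes. These, together with predictable marks and nonlinear intensities, are not treated here.
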